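# One Gradient per Sample: Near-Optimal Variance Reduction with Replacement and a Staleness Barrier without It

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study smooth nonconvex sums of $N$ components when a sampled component is evaluated at only one point, as in SAGA. Let $L$ be the smoothness constant and $\Delta$ the initial gap. For independent uniform sampling we find an $\varepsilon$-stationary point with $\mathcal O(N\log N+\sqrt N\log^{3/2}N\cdot L\Delta/\varepsilon^2)$ expected evaluations. This improves the $N^{2/3}$ factor of SAGA and is optimal up to logarithms. The estimator collects chance repetitions of indices at every time scale.

Such repetitions are necessary. In high dimension, and once $N$ and $L\Delta/\varepsilon^2$ exceed absolute constants, every randomized method that evaluates each component once per pass needs $\Omega(N^{2/3}L\Delta/\varepsilon^2)$ evaluations. This holds for every ordering and every use of memory or inertia. Hence, for $L\Delta/\varepsilon^2\ge\sqrt N$, sampling with replacement is polynomially faster than every such shuffling method.

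The hard instances have individually smooth components and satisfy the Minty condition. They also determine, up to logarithms, the complexity of independent sampling in two further settings: unit smoothness, gap and variance, where it is $\min\{\sqrt N\varepsilon^{-2},\varepsilon^{-4}\}$; and Minty minimax problems with initial distance $D$ and $L^2D^2/\varepsilon^2\ge\sqrt N$, where it is $\sqrt N L^2D^2/\varepsilon^2$.

**Keywords:** nonconvex finite sums; variance reduction; random reshuffling; oracle complexity; Minty variational inequality.

**Mathematics Subject Classification:** 90C26, 90C15, 90C47, 68Q25.

## 1 Introduction

### 1.1 Problem and motivation

Our problem is

$$\min_x\max_y\ \Psi(x,y)=H(x,y)+f(x)-g(y),\qquad H=\frac1N\sum_{i=1}^NH_i,\tag{1}$$

where the $H_i$ are smooth and $f,g$ are proper, closed and convex. The *minimization case* is the one in which $y$ is absent.

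In that case variance reduction has two standard rates. Recursive estimators [14, 10, 12] evaluate each sampled component at two points and reach $\mathcal O(N+\sqrt NL\Delta/\varepsilon^2)$. Table-based estimators evaluate it at one point and subtract a stored, stale value. SAGA [7] is of this kind, as is SVRG with a stored snapshot. Their bound is $\mathcal O(N+N^{2/3}L\Delta/\varepsilon^2)$ [16, 2].

Shehu and Yao [18] study table-based methods for (1) under the Minty condition and identify staleness as the obstacle. Their staleness bound restricts one style of analysis of unbiased tables. They ask for lower bounds that allow inertia and separate single-loop methods from epoch methods. We take up the underlying question: *what does staleness cost when the algorithm may process its observations in any way?*

**Positioning.** When indices may be chosen freely, the $\sqrt N$ rate is optimal. Peng, Tang and Jia [15] prove this for randomized methods and individually smooth components. To our knowledge, no exponent below $2/3$ was known with one evaluation per independent sample, and no exponent above $1/2$ was known to be necessary for all shuffling methods. The shuffling results of [13, 17] concern the stochastic gradient recursion.

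For bounded variance, Arjevani et al. [3] prove an $\varepsilon^{-4}$ lower bound without smoothness of the samples and an $\varepsilon^{-3}$ bound with it. The latter is attained with two points per sample [10]. Drori and Shamir [8] prove $\varepsilon^{-4}$ bounds for SGD-type methods. For finite-sum inclusions with a weak Minty solution, [19] gives $\mathcal O(N^{2/3}\varepsilon^{-2})$.

We use no result of [18]. Its Theorem 4.8 cannot hold as stated, because it covers alternating descent–ascent without inertia on $H=xy$, which preserves $x^2+y^2-\eta xy$.

### 1.2 Two sampling models

Write $z=(x,y)$, $F_i=(\nabla_xH_i,-\nabla_yH_i)$ and $F=\frac1N\sum_iF_i$. A query at $z$ with index $i$ returns $(i,H_i(z),F_i(z))$. Proximal steps and all other computations are free. Our algorithms do not use the values $H_i(z)$.

**Definition 1.1 (Sampling models).**

(i) A method samples *with replacement* if it first submits $z$, and $i$ is then drawn uniformly and independently of the past.

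(ii) A method samples *without replacement* if its queries form consecutive passes of length $N$ in which every index occurs once. The last pass may be incomplete. The order may be cyclic, random or adaptively chosen.

In model (i), all $N$ components can be observed at one point with at most $N(1+\ln N)$ expected queries. We call this *collecting* at that point. Thus SAGA and the method of [18] belong to model (i). Random reshuffling and incremental aggregated methods belong to model (ii).

### 1.3 Contributions

The lower bounds below hold in high dimension, for $N$ and $L\Delta/\varepsilon^2$ larger than absolute constants.

(i) **The exponent $1/2$ with replacement.** A collision-tree estimator, storing $\mathcal O(N)$ vectors, gives the rate $\sqrt N\log^{3/2}N\cdot L\Delta/\varepsilon^2$ for composite minimization, after an initial cost $\mathcal O(N\log N)$ (Theorem 4.3).

(ii) **A staleness bound for all algorithms.** On one family of Minty instances, the progress of every method is bounded in terms of its index sequence alone (Theorem 5.2).

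(iii) **An exponent of at least $2/3$ without replacement.** Every method in model (ii) needs $\Omega(N^{2/3}L\Delta/\varepsilon^2)$ queries (Theorem 5.3). For individually smooth components the exponent $3/4$ is attainable (Proposition 4.4). We do not close this gap.

(iv) **Bounded variance and Minty problems.** For a variance bound $\sigma^2\ge L\Delta$, model (i) needs $\Omega(\min\{\sqrt{N/\log N},\sigma^2/\varepsilon^2\}L\Delta/\varepsilon^2)$ queries, even in the Minty class (Theorem 5.4). Corollary 5.5 lists the resulting tight rates.

## 2 Preliminaries

Throughout, $N\ge2$. Let $M=\partial f\times\partial g$, $\operatorname{Prox}_\eta=(I+\eta M)^{-1}$ and $\operatorname{res}(z)=\operatorname{dist}(0,F(z)+M(z))$. A method *reaches accuracy* $\varepsilon$ if its output satisfies $\mathbb E\operatorname{res}^2\le\varepsilon^2$. Its cost is its expected number of queries.

**Assumption 2.1 (Smoothness and variance).** For some $\sigma\in(0,\infty]$ and all $z,z'$,

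$$\frac1N\sum_i\|F_i(z)-F_i(z')\|^2\le L^2\|z-z'\|^2,\qquad \frac1N\sum_i\|F_i(z)-F(z)\|^2\le\sigma^2 .$$

In the minimization case we also assume $\Psi(z_0)-\inf\Psi\le\Delta$ and $\varepsilon^2\le L\Delta$.

We say the components are *individually smooth* if each $F_i$ is $L$-Lipschitz.

**Definition 2.2 (Minty point).** A point $z^*$ is a Minty point if $\langle F(z)+\zeta,z-z^*\rangle\ge0$ for all $z$ and all $\zeta\in M(z)$.

The following standard estimate reduces minimization to tracking the gradient.

**Lemma 2.3 (Descent under tracking).** *In the minimization case let $z_{k+1}=\operatorname{Prox}_\eta(z_k-\eta v_k)$ with $\eta=1/(4L)$, and let $K=\lceil76L\Delta/\varepsilon^2\rceil$. Put $e_k=v_k-F(z_k)$ and $S=\sum_{k<K}\mathbb E\|z_{k+1}-z_k\|^2$. Suppose that $S<\infty$ and*

$$\sum_{k<K}\mathbb E\|e_k\|^2\le K\varsigma^2+3L^2S,\qquad \varsigma^2\le\varepsilon^2/42.\tag{2}$$

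*Then a uniformly random point among $z_1,\dots,z_K$ has accuracy $\varepsilon$.*

*Proof.* Let $s=z_{k+1}-z_k$, so that $-v_k-4Ls\in\partial f(z_{k+1})$. Convexity of $f$, smoothness of $H$ and Young's inequality give

$$\Psi(z_{k+1})\le\Psi(z_k)+\frac{\|e_k\|^2}{2L}-3L\|s\|^2 .$$

Summing and using (2) yields $L^2S\le\frac23L\Delta+\frac13K\varsigma^2$. Moreover $\operatorname{res}(z_{k+1})\le5L\|s\|+\|e_k\|$. Therefore

$$\sum_{k<K}\mathbb E\operatorname{res}(z_{k+1})^2\le56L^2S+2K\varsigma^2\le38L\Delta+21K\varsigma^2\le K\varepsilon^2.\qquad\square$$

## 3 The collision-tree algorithm

Fix integers $b\ge1$ and $J\ge0$ with $2^Jb\le N$. An iteration $k$ is a *root* if $2^J$ divides $k$. Otherwise its *level* $j(k)$ is the largest $j$ such that $2^j$ divides $k$. Its *parent* is $k^-=k-2^{j(k)}$, and its batch size is $n_k=2^{j(k)}b$.

> **Algorithm 1** (Collision-tree method)
>
> **Require:** $z_0$, $\eta$, $b$, $J$, $K$.
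>
> For $k=0,\dots,K-1$:
>
> 1. If $k$ is a root, compute an unbiased estimate $v_k$ of $F(z_k)$ with variance at most $\varsigma^2$, by collecting or by averaging a minibatch.
> 2. Otherwise put $n=n_k$ and make $n$ queries at $z_k$, with indices $i'_1,\dots,i'_n$. Open the batch sealed for $k$, with indices $i_1,\dots,i_n$. Set
> $$v_k=v_{k^-}+\frac N{n^2}\sum_{r,s:\ i_r=i'_s}\big(F_{i_r}(z_k)-F_{i_r}(z_{k^-})\big),$$
> and discard both batches.
> 3. For every non-root $l<K$ with $l^-=k$, make $n_l$ new queries at $z_k$ and *seal* them for $l$: store them without using them.
> 4. Set $z_{k+1}=\operatorname{Prox}_\eta(z_k-\eta v_k)$.

**Remark 3.1 (Design).** Two batches of size $n$ share about $n^2/N$ indices. Over $2^j$ iterations the squared displacement can grow like $4^j$. Batches of size $2^jb$ compensate for this growth, and they are needed only once in $2^j$ iterations. So every level has the same cost and the same error bound. Sealing keeps the stored indices independent of the trajectory. At most one batch per level is sealed at any time, so at most $N$ vectors are held in sealed batches.

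Nested reference points are due to Zhou, Xu and Gu [21]. Dyadic trees come from continual counting [9] and were used for variance reduction in [4]. These variance-reduction methods evaluate a sample at several points. Counting collisions between two samples is classical in distribution testing [5].

## 4 Convergence analysis

**Lemma 4.1 (Collision estimate).** *Let $d_1,\dots,d_N$ be vectors with mean $\bar d$, and put $m_2=\frac1N\sum_i\|d_i\|^2$. Let $n\le N$, and let $i_1,\dots,i_n,i'_1,\dots,i'_n$ be independent and uniform. Then $\hat d=\frac N{n^2}\sum_{i_r=i'_s}d_{i_r}$ satisfies*

$$\mathbb E\hat d=\bar d,\qquad\mathbb E\|\hat d-\bar d\|^2\le3Nm_2/n^2 .$$

*Proof.* The estimate is the average of the $n^2$ vectors $X_{rs}=N\mathbf 1\{i_r=i'_s\}d_{i_r}$. We have

$$\mathbb E[X_{rs}\mid i_r]=d_{i_r},\qquad \mathbb E[X_{rs}\mid i'_s]=d_{i'_s},\qquad \mathbb E\|X_{rs}\|^2=Nm_2 .$$

Two of these vectors are independent if they share neither subscript. If they share exactly one, their covariance is $m_2-\|\bar d\|^2$. The variance of the average is therefore at most $Nm_2/n^2+2m_2/n\le3Nm_2/n^2$. $\square$

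The next bound does not depend on the update in line 4. In particular it allows inertia and alternation.

**Theorem 4.2 (Tracking).** *Let Assumption 2.1 hold. Let $v_k$ be produced by lines 1–3, where each $z_k$ is any function of $v_0,\dots,v_{k-1}$. Then*

$$\sum_{k<K}\mathbb E\|v_k-F(z_k)\|^2\le K\varsigma^2+\frac{3JNL^2}{b^2}\sum_{k=1}^{K-1}\mathbb E\|z_k-z_{k-1}\|^2 .$$

*Lines 2 and 3 use at most $2JKb$ queries in total.*

*Proof.* We may give each batch its own independent stream of indices. Let $\mathcal F_k$ be generated by the batches used to compute $v_0,\dots,v_{k-1}$. Then $z_k$ and $z_{k^-}$ are $\mathcal F_k$-measurable. Both batches used for $v_k$ are independent of $\mathcal F_k$, because the earlier one was sealed.

Put $\omega_k=v_k-F(z_k)$ at a root, and

$$\omega_k=(v_k-v_{k^-})-\big(F(z_k)-F(z_{k^-})\big)$$

elsewhere. By Lemma 4.1 the $\omega_k$ are martingale differences. If $k$ has level $j$, the lemma and the Cauchy–Schwarz inequality give

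$$\mathbb E\|\omega_k\|^2\le\frac{3NL^2}{4^jb^2}\mathbb E\|z_k-z_{k^-}\|^2\le\frac{3NL^2}{2^jb^2}\sum_{k^-<s\le k}\mathbb E\|z_s-z_{s-1}\|^2 .$$

The error $v_l-F(z_l)$ is the sum of the $\omega_k$ along the path from $l$ to its root. This path is deterministic, so the second moments add.

Each path contains one root, and the roots contribute at most $K\varsigma^2$. A node $k$ of level $j$ lies only on the paths from $k,\dots,k+2^j-1$, which cancels the factor $2^{-j}$. The intervals $(k^-,k]$ of one level are disjoint. Summing over the $J$ levels proves the inequality.

Finally, level $j$ has at most $K/2^j$ nodes, and each uses $2\cdot2^jb$ queries. $\square$

**Theorem 4.3 (Complexity with replacement).** *In the minimization case, under Assumption 2.1, Algorithm 1 with suitable parameters reaches accuracy $\varepsilon$ at cost*

$$\mathcal O\Big(\min\Big\{N\log N,\frac{\sigma^2}{\varepsilon^2}\Big\}+\sqrt N\,\log^{3/2}N\ \frac{L\Delta}{\varepsilon^2}\Big).\tag{3}$$

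*With $J=0$ and minibatch roots its cost is $\mathcal O((1+\sigma^2/\varepsilon^2)L\Delta/\varepsilon^2)$.*

*Proof.* Take $\eta$ and $K$ from Lemma 2.3, and set

$$b=\lceil\sqrt{N\log_2N}\rceil\le N,\qquad J=\lfloor\log_2(N/b)\rfloor .$$

At a root, either collect or average $\lceil42\sigma^2/\varepsilon^2\rceil$ queries, whichever is cheaper. Since $JN\le b^2$, Theorem 4.2 gives (2).

There are at most $1+K/2^J\le1+2Kb/N$ roots. The first costs the minimum in (3), up to a constant. The others together cost $\mathcal O(Kb\log N)$, as do lines 2 and 3. This proves (3). When $J=0$ every iteration is a root, which gives the last claim. $\square$

### 4.1 A reshuffled variant

**Proposition 4.4 (Complexity without replacement).** *In the minimization case with individually smooth components, a method using independent uniform permutations reaches accuracy $\varepsilon$ at cost $\mathcal O(N+N^{3/4}L\Delta/\varepsilon^2)$.*

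*Proof.* Let $m=\lfloor N^{1/4}\rfloor$. Use one pass to store all $F_i(w)$ at the current point $w$. In the next pass take $m$ proximal steps. For each step use the next $m^2$ indices, and let $v_k$ be $F(w)$ plus their average of $F_i(z_k)-F_i(w)$. Ignore the rest of the pass, and repeat.

Put $r=L\|z_k-w\|$. Each difference has norm at most $r$. Given the past, the batch is a uniform sample of the unused indices, so its variance is at most $r^2/m^2$. At most $m^3$ indices have been used, so its bias is at most $2m^3r/N\le2r/m$. Hence

$$\mathbb E\|e_k\|^2\le5L^2\,\mathbb E\|z_k-w\|^2/m^2 .$$

After $j<m$ steps, $\|z_k-w\|^2$ is at most $j$ times the sum of the squared steps in this pass. Summing over $j$ gives (2) with $\varsigma=0$. The cost is $2N\lceil K/m\rceil$. $\square$

### 4.2 Minimax problems with a Minty point

When the bound is expressed through the distance to a Minty point, an unbiased table suffices. The method below is a minibatch form of the anchored scheme of Alacaoglu and Malitsky [1]. We include it to match Theorem 5.4.

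**Proposition 4.5 (Minty problems with replacement).** *Let Assumption 2.1 hold. Suppose (1) has a Minty point with $\|z_0-z^*\|\le D$, and let $\varepsilon\le LD$. Accuracy $\varepsilon$ can be reached with replacement at cost*

$$\mathcal O\big(N\log N+\sqrt{N\log N}\,L^2D^2/\varepsilon^2\big).$$

*Proof.* Let $b=\lceil\sqrt{N\log_2N}\rceil$, $\eta=1/(5L)$ and $w_0=z_0$. Keep a table of all $F_i(w_k)$, obtained by collecting. Let $\hat F(z)$ be $F(w_k)$ plus the average of $F_i(z)-F_i(w_k)$ over $b$ new queries at $z$. Iterate

$$\bar z_k=(1-\tfrac1b)z_k+\tfrac1bw_k,\qquad \hat z_k=\operatorname{Prox}_\eta(\bar z_k-\eta\hat F(\bar z_k)),$$

$$z_{k+1}=\hat z_k-\eta\big(\hat F(\hat z_k)-\hat F(\bar z_k)\big),$$

using the same value $\hat F(\bar z_k)$ twice. Set $w_{k+1}=z_{k+1}$ with probability $1/b$, and $w_{k+1}=w_k$ otherwise.

The vector $\zeta=(\bar z_k-\hat z_k)/\eta-\hat F(\bar z_k)$ lies in $M(\hat z_k)$, and

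$$\|z_{k+1}-z^*\|^2=\|\bar z_k-z^*\|^2-\|\hat z_k-\bar z_k\|^2+\|z_{k+1}-\hat z_k\|^2-2\eta\langle\zeta+\hat F(\hat z_k),\hat z_k-z^*\rangle .$$

The inner product has nonnegative expectation. Put $r_k=\mathbb E[\|\hat z_k-\bar z_k\|^2+\frac1b\|\bar z_k-w_k\|^2]$. Since $\hat F(z)$ has variance at most $L^2\|z-w_k\|^2/b$, we get $\mathbb E\|z_{k+1}-\hat z_k\|^2\le9\eta^2L^2r_k\le r_k/2$. Also

$$\|\bar z_k-z^*\|^2\le(1-\tfrac1b)\|z_k-z^*\|^2+\tfrac1b\|w_k-z^*\|^2-\tfrac1b\|\bar z_k-w_k\|^2 .$$

So $\mathbb E[(1-\frac1b)\|z_k-z^*\|^2+\|w_k-z^*\|^2]$ decreases by at least $r_k/2$ at step $k$. Hence $\sum_kr_k\le4D^2$.

Finally, $\operatorname{res}(\hat z_k)\le6L\|\hat z_k-\bar z_k\|+\|\hat F(\bar z_k)-F(\bar z_k)\|$, so $\mathbb E\operatorname{res}(\hat z_k)^2\le72L^2r_k$. Output a random $\hat z_k$ among the first $\lceil288L^2D^2/\varepsilon^2\rceil$. Each iteration costs at most $2b+N(1+\ln N)/b$ in expectation. $\square$

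## 5 Staleness lower bounds

In this section $y$ is absent and $f=0$. The hard function hides a path whose steps are mutually orthogonal. Each step of length $h_t$ adds new noise of size about $h_t$ to every component gradient. A clock will bound how many steps an algorithm can have discovered.

Fix an integer $m\ge1$ and a positive multiple $\ell$ of $m$. Put $h_t=m$ if $m$ divides $t$, and $h_t=1$ otherwise. Let $A=\lfloor N/4\rfloor$.

**Definition 5.1 (Staleness and clocks).** Let $i_1,\dots,i_Q$ be an index sequence. The *staleness* $a_k$ is the least $a\ge1$ with $i_{k-a}=i_k$, capped at $A$. On the first use of an index, $a_k=A$.

A *clock* is an integer sequence $\ell\le t_1\le\dots\le t_Q$, extended by $t_k=-1$ for $k\le0$. Set

$$\mathcal T_k=\{\tau\in\mathbb Z: t_{k-a_k}+2\le\tau\le t_k\},\qquad\Lambda_k=\sum_{\tau\in\mathcal T_k}h_\tau^2 .$$

Queries with the same clock value form a *stage*. The clock is *admissible* if each stage has at most $A$ queries and satisfies $\sum_k1/\Lambda_k\le1$. Here the sum omits the last query of the stage, and $1/0=\infty$.

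The number $\Lambda_k$ measures noise that has entered component $i_k$ since it was last observed.

**Theorem 5.2 (Staleness bound for all algorithms).** *There are absolute constants $N_0,L_0,\theta>0$ with the following property. Let $N\ge N_0$ and $n,Q\ge1$. In a dimension polynomial in $N,m,\ell,n,Q$ there is a random instance, with starting point $x_0$, every realization of which satisfies:*

(i) *each $H_i$ is $L_0$-smooth, and $\|\nabla H_i-\nabla H\|^2\le16m(\ell+n)$ everywhere;*

(ii) *$H(x_0)-\inf H\le n+1$;*

(iii) *there is a Minty point $x^*$ with $\|x_0-x^*\|^2\le2mn$.*

*For every randomized algorithm making $Q$ queries, with chosen or sampled indices, the following holds with probability at least $9/10$. If its index sequence has an admissible clock with $t_Q\le\ell+n-2$, then its output satisfies $\|\nabla H\|\ge\theta/2$.*

The proof is in Appendices A and B.

**Scaling.** Replace $H_i(x)$ by $(Ls^2/L_0)H_i(x/s)$ and $x_0$ by $sx_0$, where $Ls/L_0=4\varepsilon/\theta$. The components become $L$-smooth, and the gradient threshold becomes $2\varepsilon$. For a small absolute constant $c_1$, put

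$$n=\lfloor c_1L\Delta/\varepsilon^2\rfloor .$$

Then the initial gap is at most $\Delta$. If $m=1$, we also have $\|x_0-x^*\|^2\le\Delta/L$. If moreover $\ell,n\le c_1\sigma^2/\varepsilon^2$, then $\|\nabla H_i-\nabla H\|\le\sigma$. Below, $C=4/c_1$, so that $n\ge4$.

A method of cost at most $Q/10$ makes more than $Q$ queries with probability at most $1/10$. Truncate or pad it to exactly $Q$ queries. Suppose a clock as in Theorem 5.2 exists with probability at least $9/10$. Then the original method has $\mathbb E\|\nabla H\|^2\ge\frac7{10}(2\varepsilon)^2>\varepsilon^2$, so it fails on some realization. It therefore suffices to construct such clocks.

**Theorem 5.3 (Lower bound without replacement).** *Let $N\ge N_0$ and $L\Delta\ge C\varepsilon^2$. Consider unconstrained sums, in arbitrary dimension, with individually $L$-smooth components, initial gap at most $\Delta$, and a Minty point. Every method that samples without replacement and reaches accuracy $\varepsilon$ on this class has worst-case cost*

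$$\Omega\big(N^{2/3}L\Delta/\varepsilon^2\big).$$

*Proof.* Take $\ell=m=\lceil N^{1/3}\rceil$. Split every pass into five nearly equal segments. Their lengths lie between $N/6$ and $A$.

Start the clock at $\ell$. Inside a segment, advance it by one after every $m^2$ queries. At the start of each later segment, advance it by $m+1$.

No index repeats in a segment, so $k-a_k$ precedes the segment containing $k$. Hence $\mathcal T_k$ contains $m$ consecutive positive integers, one of which is a multiple of $m$. Thus $\Lambda_k\ge m^2$, and the clock is admissible. Moreover

$$t_Q-\ell\le\frac Q{m^2}+(m+1)\frac{6Q}N\le\frac{19Q}{N^{2/3}} .$$

Take $Q=\lfloor N^{2/3}(n-2)/19\rfloor$. $\square$

**Theorem 5.4 (Lower bound with replacement).** *Let $N\ge N_0$ and $\sigma^2\ge L\Delta\ge C\varepsilon^2$. Restrict the class of Theorem 5.3 by requiring $\|\nabla H_i-\nabla H\|\le\sigma$ everywhere and $\|x_0-x^*\|^2\le\Delta/L$. Every method that samples with replacement and reaches accuracy $\varepsilon$ on this class has worst-case cost*

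$$\Omega\Big(\frac{L\Delta}{\varepsilon^2}\min\Big\{\sqrt{\frac N{\log N}},\ \frac{\sigma^2}{\varepsilon^2}\Big\}\Big).$$

*Proof.* Take $m=1$ and $\ell=\lfloor\min\{\sqrt{N/\ln N},c_1\sigma^2/\varepsilon^2\}\rfloor$. Start the clock at $\ell$. End a stage, and advance by one, as soon as it has $\ell$ queries or its sum of $1/\Lambda_k$ exceeds one. This clock is admissible, and

$$t_Q-\ell\le\sum_{k\le Q}\big(\min\{1,1/\Lambda_k\}+1/\ell\big).$$

If $k-a_k\le0$, then $\Lambda_k\ge\ell$. Otherwise $\Lambda_k\ge a_k/\ell-2$, because stages have at most $\ell$ queries. In both cases

$$\min\{1,1/\Lambda_k\}\le3\ell/a_k+1/\ell .$$

For $a<A$ we have $\Pr(a_k=a)\le1/N$. Thus $\mathbb E[1/a_k]\le2\ln N/N$, and

$$\mathbb E[t_Q-\ell]\le Q\Big(\frac2\ell+\frac{6\ell\ln N}N\Big)\le\frac{8Q}\ell .$$

Take $Q=\lfloor\ell(n-2)/80\rfloor$ and apply Markov's inequality. If this number is zero, use $Q=1$, for which $t_Q=\ell$. $\square$

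**Corollary 5.5 (Separation and tight rates).** *Let the components be individually smooth, let the dimension be unrestricted, and let $N$ exceed an absolute constant.*

(i) *For minimization with $L\Delta/\varepsilon^2\ge\sqrt N$, the optimal cost without replacement exceeds the optimal cost with replacement by a factor $\Omega(N^{1/6}/\log^{3/2}N)$.*

(ii) *For minimization with $L=\Delta=\sigma=1$ and $\varepsilon^2\le1/C$, the optimal cost with replacement is $\min\{\sqrt N\varepsilon^{-2},\varepsilon^{-4}\}$ up to powers of $\log N$. It is $\Theta(\varepsilon^{-4})$ when $N/\log N\ge\varepsilon^{-4}$.*

(iii) *For (1) with a Minty point within distance $D$ and $L^2D^2/\varepsilon^2\ge\sqrt N$, the optimal cost with replacement is $\sqrt NL^2D^2/\varepsilon^2$ up to powers of $\log N$.*

*Proof.* Theorems 4.3 and 5.3 give (i), and Theorems 4.3 and 5.4 give (ii). For (iii), use Proposition 4.5 and Theorem 5.4 with $\Delta=LD^2$ and $\sigma=\infty$. $\square$

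## 6 Conclusion

Up to logarithms, independent sampling supplies enough early repetitions to recover the $\sqrt N$ rate with one evaluation per sample. Sampling without replacement suppresses those repetitions, and no use of memory or inertia compensates for their absence.

Several questions remain. The exponent without replacement lies in $[2/3,3/4]$, but we have not determined it. The logarithms in (3) may not be optimal. Theorem 5.4 does not cover $\sigma^2<L\Delta$. It gives the rate conjectured in [18, Conjecture D.6] only up to $\sqrt{\log N}$, in a larger dimension, and for sampling with replacement. We do not prove that conjecture for freely chosen indices.

## A A Minty instance whose noise accumulates along a path

Set

$$T=\ell+n,\qquad\theta=10^{-7},\qquad\delta=\frac\theta{20T},\qquad N_0=(20/\theta)^2 .$$

The constants are not optimized. The vector $h=(h_1,\dots,h_T)$ satisfies $\sum_th_t\le2T$ and $\|h\|^2\le2mT$.

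**The ordered polytope.** Let

$$\mathcal P=\{p\in\mathbb R^T:1\ge p_1/h_1\ge\dots\ge p_T/h_T\ge0\}.$$

Its vertices are $h^{(t)}=(h_1,\dots,h_t,0,\dots,0)$ for $0\le t\le T$. Let $\varphi(s)=\int_0^s\min\{r,1\}\,dr$, and define

$$V(\lambda)=\max_{p\in\mathcal P}\Big\{\langle\lambda,p\rangle-\frac12\|p\|^2+\frac12\sum_t\varphi(p_t)\Big\}.$$

The maximand is $\frac12$-strongly concave. By conjugate duality [11], its unique maximizer $\pi(\lambda)$ equals $\nabla V(\lambda)$ and is $2$-Lipschitz. A point $p\in\mathcal P$ equals $\pi(\lambda)$ exactly when

$$\langle\lambda-p+\tfrac12\varphi'(p),q-p\rangle\le0\qquad\text{for all }q\in\mathcal P,\tag{4}$$

where $\varphi'$ acts coordinatewise.

**Lemma A.1 (The maximizer).** *Let $p=\pi(\lambda)$.*

(i) *$\pi(h^{(t)})=h^{(t)}$, and $p=h$ if $\|\lambda-h\|_\infty\le1/2$.*

(ii) *If $\lambda_s<0$ for all $s>t$, then $p_s=0$ for all $s>t$.*

(iii) *$\|\lambda-p\|\ge\frac12\min\{1,\min_t\|p-h^{(t)}\|\}$.*

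(iv) *If $t<T$ and $\|\lambda-h^{(t)}\|\le1/10$, then $\lambda_{t+1}\le p_{t+1}$.*

*Proof.* Part (i) follows from (4), since $\varphi'(h_s)=1$, $\varphi'(0)=0$ and $q\le h$ on $\mathcal P$.

For (ii), setting a nonzero tail of $p$ to zero preserves feasibility and increases the maximand.

For (iii), let $r=\min\{\tau p,h-p\}$ coordinatewise, with $\tau\in[0,1]$. Then $p+r\in\mathcal P$. At $\tau=1$, rounding each $p_s/h_s$ to $0$ or $1$ shows that $\|r\|=\min_t\|p-h^{(t)}\|$. Decrease $\tau$ if necessary until $\|r\|\le1$. Then $0\le r\le\varphi'(p)$, and (4) gives $\|\lambda-p\|\|r\|\ge\frac12\|r\|^2$.

For (iv), we have $\|p-h^{(t)}\|\le1/5$, so $p_{t+1}$ can be increased slightly within $\mathcal P$. Apply (4) in that direction. $\square$

**The components.** Choose orthonormal vectors $e_{i,t}\in\mathbb R^d$ for $0\le i\le N$ and $1\le t\le T$. Let $\mathcal E$ be their span. For $i\ge1$ put

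$$W_{i,t}=\sqrt{1-1/N}\,e_{0,t}+e_{i,t},\qquad u_t=\frac1N\sum_{i=1}^NW_{i,t}.$$

Let $W_i$ and $U$ be the matrices with these columns, and put $\gamma_t=Uh^{(t)}$. Then

$$U^\top U=U^\top W_i=I,\qquad\|W_i\|\le\sqrt2 .$$

For $x\in\mathbb R^d$ write $\lambda=U^\top x$, $x_\perp=x-U\lambda$ and $\nu_i=(W_i-U)^\top x$. The entries of the $\nu_i$ are the coordinates $\langle e_{i,t},x\rangle$, centered over $i\ge1$. Therefore

$$\sum_i\nu_i=0,\qquad\sum_i\|\nu_i\|^2\le\|x_\perp\|^2 .\tag{5}$$

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/20]$ and $0$ on $[1/10,\infty)$, with $|\chi'|\le30$. Define

$$B(x)=\sum_{t=0}^{T-1}\langle u_{t+1},x\rangle\,\chi(\|x-\gamma_t\|),\qquad G_i(x)=V(W_i^\top x-\delta\mathbf 1)+\theta B(x).$$

The summands of $B$ have disjoint supports, and $u_{t+1}\perp\gamma_t$. Hence $|B|\le1$ and $\|\nabla B\|\le4$, and $\nabla B$ has an absolute Lipschitz constant.

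Put $p_i(x)=\pi(W_i^\top x-\delta\mathbf 1)$. Then $\nabla G_i=W_ip_i+\theta\nabla B$, whose norm is at most $R_0=\sqrt2\|h\|+1$. Lemma A.1(i) and the Lipschitz bound on $\pi$ give

$$\|x-\gamma_t\|\le1/10\quad\Longrightarrow\quad\|p_i(x)-h^{(t)}\|\le1/2.\tag{6}$$

As in [6], we compress large queries. Let $R=3R_0$. Set $\varrho(x)=x$ if $\|x\|\le R$, and $\varrho(x)=(2R-R^2/\|x\|)\,x/\|x\|$ otherwise. Then $\|\varrho(x)\|\le\min\{\|x\|,2R\}$. The Jacobian of $\varrho$ has norm at most $1$ and is $\mathcal O(1/R)$-Lipschitz. The instance is

$$H_i(x)=\tfrac12\|x\|^2-G_i(\varrho(x)),\qquad x_0=\gamma_\ell,\qquad x^*=\gamma_T .$$

The bump $B$ exposes $u_{t+1}$ near $\gamma_t$. The ordering in $\mathcal P$ makes this signal arrive together with the noise of all earlier steps. A long step adds noise of size $m$ but lowers $H$ by only $\mathcal O(m)$.

**Lemma A.2 (Properties of the instance).** *Statements (i)–(iii) of Theorem 5.2 hold. Moreover $\|\nabla H(x)\|\ge\theta/2$ whenever $\|x-\gamma_T\|\ge1/20$.*

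*Proof. Step 1 (smoothness, noise and distance).* The map $\nabla G_i$ has an absolute Lipschitz constant and norm at most $R_0$. The chain rule therefore gives an absolute bound $L_0$. Also

$$\|\nabla H_i-\nabla H_j\|^2\le8\|h\|^2\le16mT .$$

Since $m$ divides $\ell$, we have $\sum_{t>\ell}h_t\le2n$ and $\|x_0-x^*\|^2=\sum_{t>\ell}h_t^2\le2mn$.

*Step 2 (initial gap).* The function $V$ is $2$-smooth and nondecreasing in each coordinate. By (5),

$$\frac1N\sum_iV(\lambda+\nu_i-\delta\mathbf 1)\le V(\lambda)+\frac{\|x_\perp\|^2}N .$$

Furthermore

$$\frac12\|\lambda\|^2-V(\lambda)=\frac12\min_{p\in\mathcal P}\Big\{\|\lambda-p\|^2-\sum_t\varphi(p_t)\Big\}.$$

Apply both facts at $\varrho(x)$ and use $\|\varrho(x)\|\le\|x\|$. This gives $H\ge-\frac12\sum_t\varphi(h_t)-\theta$. Taking $p=h^{(\ell)}$ in the definition of $V$ gives $H(x_0)\le-\frac12\sum_{t\le\ell}\varphi(h_t)+2\delta T$. Since $\varphi(h_t)\le h_t$, the gap is at most $n+1$.

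*Step 3 (large gradients).* If $\|x\|>R$, then $\|\nabla H(x)-x\|\le R_0$. Thus $\|\nabla H(x)\|\ge2R_0$, and

$$\langle\nabla H(x),x-x^*\rangle\ge\|x\|^2-2R_0\|x\|-R_0^2>0 .$$

From now on let $\|x\|\le R$. Write

$$p=\pi(\lambda),\qquad\xi=x-Up,\qquad\tilde\xi=x-\frac1N\sum_iW_ip_i,$$

so that $\nabla H=\tilde\xi-\theta\nabla B$. Since $\|x_\perp\|\le\|\xi\|$, (5) gives

$$\frac1N\sum_i\|p_i-p\|\le\frac\theta{10}(1+\|\xi\|),\qquad\|\tilde\xi-\xi\|\le\frac\theta5(1+\|\xi\|).\tag{7}$$

Let $r=\min_t\|x-\gamma_t\|$. Lemma A.1(iii) implies $\|\xi\|\ge\frac13\min\{1,r\}$. If $r\ge1/20$, then $\|\xi\|\ge1/60$, and (7) gives $\|\nabla H\|\ge\theta/2$.

Suppose instead that $\|x-\gamma_t\|<1/20$ with $t<T$. Then $\|\xi\|\le3/20$ and $\nabla B=u_{t+1}$. Lemma A.1(iv) gives $\langle\xi,u_{t+1}\rangle\le0$. By (7), $\langle\nabla H,u_{t+1}\rangle\le-\theta/2$.

*Step 4 (a lower bound in the Minty direction).* Put $X=\langle\tilde\xi,x-\gamma_T\rangle$ and $\bar p=\frac1N\sum_ip_i$. Expanding,

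$$X=\|x_\perp\|^2+\frac1N\sum_i\Big(\|\lambda-p_i\|^2+\langle\lambda-p_i,p_i-h\rangle-\langle\nu_i,p_i\rangle\Big).$$

Condition (4) with $q=h$ gives

$$\langle\lambda-p_i,p_i-h\rangle\ge\langle\nu_i-\delta\mathbf 1+\tfrac12\varphi'(p_i),h-p_i\rangle .$$

By (5),

$$\Big|\sum_i\langle\nu_i,p_i\rangle\Big|=\Big|\sum_i\langle\nu_i,p_i-\pi(\lambda-\delta\mathbf 1)\rangle\Big|\le2\|x_\perp\|^2 .$$

Combining these three relations with Jensen's inequality yields

$$X\ge\frac12\|x-U\bar p\|^2+\Phi-\frac\theta{10},\qquad\Phi:=\frac1{2N}\sum_i\langle\varphi'(p_i),h-p_i\rangle\ge0.\tag{8}$$

If $r\ge1/20$, then (7) gives $\|x-U\bar p\|\ge1/61$, and so

$$X\ge10^{-4}+\Phi.\tag{9}$$

*Step 5 (the Minty condition).* If $r\ge1/10$, or if $1/20\le\|x-\gamma_T\|\le1/10$, then $\nabla B=0$ and (9) suffices.

If $\|x-\gamma_T\|\le1/20$, Lemma A.1(i) gives $p_i=h$ for all $i$. Hence $\nabla H=x-\gamma_T$.

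If $\|x-\gamma_t\|\le1/20$ with $t<T$, then (8) gives

$$\langle\nabla H,x-\gamma_T\rangle=X+\theta(h_{t+1}-\lambda_{t+1})>0 .$$

It remains to consider $1/20\le\|x-\gamma_t\|\le1/10$ with $t<T$. Put

$$S_\lambda=\sum_{s>t}h_s\lambda_s,\qquad S_p=\sum_{s>t}h_s\bar p_s\ge0 .$$

By (6), the coordinates of each $p_i$ beyond $t$ are at most $1/2$. Hence $S_p\le4\Phi\le4X$. Also $X=\langle\tilde\xi,x-\gamma_t\rangle+S_p-S_\lambda$ and $\|\tilde\xi\|\le1$. Consequently $|S_\lambda|\le5X+1$.

In $-\theta\langle\nabla B,x-\gamma_T\rangle$, the term containing $\chi$ is nonnegative. The term containing $\chi'$ has absolute value at most

$$30\theta\,|\langle x-\gamma_t,x-\gamma_T\rangle|\le30\theta(1+|S_\lambda|).$$

By (9), $\langle\nabla H,x-\gamma_T\rangle\ge X-30\theta(5X+2)>0$. $\square$

## B Proof of the staleness bound

Following the random-rotation method of [20, 6], let $O$ be a Haar-distributed orthogonal matrix. Give the algorithm the components $H_i(O^\top\cdot)$ and the starting point $O\gamma_\ell$. Lemma A.2 is invariant under this change.

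Let $x_1,\dots,x_Q$ be the queries and $x_{Q+1}$ the output. Put $y_k=O^\top x_k$ and $\hat y_k=\varrho(y_k)$. For $k\le Q$ let $p^k=p_{i_k}(\hat y_k)$. Differentiation shows that $\nabla H_{i_k}(y_k)$ is a linear combination of $y_k$ and

$$c_k=W_{i_k}p^k+\theta\sum_{s<T}\big(\chi(\|\hat y_k-\gamma_s\|)\,u_{s+1}+\kappa_{k,s}\gamma_s\big)\in\mathcal E.\tag{10}$$

Here $\kappa_{k,s}$ is a scalar that vanishes unless $\|\hat y_k-\gamma_s\|<1/10$. The vector $c_k$ and the coefficients of the combination are determined by $(i_k,y_k)$. Define

$$\mathcal S_k=\operatorname{span}\{\gamma_\ell,c_1,\dots,c_k\}.$$

**Lemma B.1 (Approximate span property).** *Let $\epsilon_0=\delta/(8R)$ and $d\ge2Q+1+10(Q+1)\dim\mathcal E/\epsilon_0^2$. With probability at least $9/10$,*

$$\operatorname{dist}(P_{\mathcal E}\hat y_k,\mathcal S_{k-1})\le\delta/2\qquad(1\le k\le Q+1),\tag{11}$$

*where $P_{\mathcal E}$ is the orthogonal projection onto $\mathcal E$.*

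*Proof.* Condition on all randomness other than $O$. After query $k$, reveal first $y_k$ and then $Oc_k$. These determine the oracle's answer, including the function value.

Let $\mathcal Y_k=\mathcal S_k+\operatorname{span}\{y_1,\dots,y_k\}$, which has dimension at most $2k+1$. Each revelation gives the image, under $O$ or $O^\top$, of a vector determined by the previous revelations. By invariance of Haar measure and induction, $O$ is conditionally uniform among the orthogonal matrices with the revealed restriction to $\mathcal Y_k$.

Let $q_k$ be the normalized component of $y_k$ orthogonal to $\mathcal Y_{k-1}$, or zero if that component vanishes. When nonzero, $q_k$ is conditionally uniform on the unit sphere of $\mathcal Y_{k-1}^\perp$. Hence

$$\mathbb E\|P_{\mathcal E}q_k\|^2\le\frac{\dim\mathcal E}{d-2Q-1}.$$

By Markov's inequality, $\sum_k\|P_{\mathcal E}q_k\|^2\le\epsilon_0^2$ with probability at least $9/10$. Assume that this event occurs.

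The nonzero $q_k$ are orthonormal, and $\mathcal Y_k=\mathcal S_k+\operatorname{span}\{q_1,\dots,q_k\}$. So $y_k=s+q$ with $s\in\mathcal S_{k-1}$ and $q\in\operatorname{span}\{q_1,\dots,q_k\}$. We have $\|P_{\mathcal E}q\|\le\epsilon_0\|q\|$. Since $s\in\mathcal E$, we also have $\|y_k\|\ge\|q-P_{\mathcal E}q\|\ge\|q\|/2$. Therefore

$$\operatorname{dist}(P_{\mathcal E}y_k,\mathcal S_{k-1})\le2\epsilon_0\|y_k\| .$$

The vector $\hat y_k$ is a multiple of $y_k$ of norm at most $2R$, which gives (11). $\square$

The remaining argument is deterministic, so the clock may depend on the whole run. Treat the output as a new stage by setting $t_{Q+1}=t_Q+1$.

**Lemma B.2 (The clock bounds progress).** *Suppose (11) holds, the clock is admissible, and $t_Q\le T-2$. Then:*

(a) *for $k\le Q+1$ and $s>t_k$, we have $\|\hat y_k-\gamma_s\|>1/10$;*

(b) *for $k\le Q$ and $s>t_k+1$, we have $p^k_s=0$.*

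*Proof.* We use induction on $k$ and write $t=t_k$. By (10) and the induction hypothesis, each $c_l$ with $l<k$ involves only vectors $e_{i,\tau}$ with $\tau\le t_l+1$.

*Proof of (b).* For $s>t+1$, the vector $W_{i_k,s}$ is orthogonal to $\mathcal S_{k-1}$. By (11), $\langle W_{i_k,s},\hat y_k\rangle\le\delta/\sqrt2<\delta$. Lemma A.1(ii) gives (b).

*Proof of (a).* We construct a short vector that is orthogonal to $\mathcal S_{k-1}$ and has inner product $1$ with every $\gamma_s$, $s>t$.

Let $I$ be the set of queries preceding $k$ in its stage. Admissibility gives $\sum_{j\in I}1/\Lambda_j\le1$. In particular each $\mathcal T_j$, $j\in I$, is nonempty, so the indices $i_j$, $j\in I$, are distinct.

Let $Z$ be the set of indices not used by any query $l$ with $k-2A<l<k$. Then $|Z|\ge N/2\ge|I|$, and $i_j\notin Z$ for $j\in I$. For $j\in I$ define

$$\phi_j=\sum_{\tau\in\mathcal T_j}h_\tau\Big(e_{i_j,\tau}-\frac1{|Z|}\sum_{i\in Z}e_{i,\tau}\Big).$$

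Each $\phi_j$ is orthogonal to all $u_s$, and hence to all $\gamma_s$.

We claim that $\langle\phi_j,c_l\rangle=0$ for $l<k$ with $l\ne j$. This is immediate unless $p^l_\tau\ne0$ for some $\tau\in\mathcal T_j$. In that case $t_l+1\ge\tau\ge t_{j-a_j}+2$, so $l>j-a_j>k-2A$. Thus $i_l\notin Z$. Moreover $i_l\ne i_j$: this follows from the definition of $a_j$ if $l<j$, and from distinctness if $l>j$. The claim follows.

For $j\in I$ put $w_j=p^j_t/h_t$. The ordering in $\mathcal P$ gives

$$\langle\phi_j,c_j\rangle=\sum_{\tau\in\mathcal T_j}h_\tau p^j_\tau\ge\Lambda_jw_j .$$

By (10) and the induction hypothesis,

$$0\le\frac{\langle u_{t+1},c_j\rangle}{h_{t+1}}=\frac{p^j_{t+1}+\theta\chi(\|\hat y_j-\gamma_t\|)}{h_{t+1}}\le2w_j .$$

For the last inequality, note that $p^j_{t+1}/h_{t+1}\le w_j$, and that (6) gives $w_j\ge1/2$ whenever the cutoff is nonzero.

We can therefore choose $\alpha_j\in[0,2/\Lambda_j]$ such that

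$$\psi=\frac{u_{t+1}}{h_{t+1}}-\sum_{j\in I}\alpha_j\phi_j$$

is orthogonal to $c_j$ for every $j\in I$. It is also orthogonal to $\gamma_\ell$ and to the $c_l$ of earlier stages. Hence $\psi\perp\mathcal S_{k-1}$.

The indices $i_j$ are distinct and $|I|\le|Z|$. Applying the Cauchy–Schwarz inequality for each $\tau$ gives

$$\|\psi\|^2\le1+2\sum_{j\in I}\alpha_j^2\Lambda_j\le1+8\sum_{j\in I}\frac1{\Lambda_j}\le9 .$$

For $s>t$ we have $\langle\psi,\gamma_s\rangle=1$, whereas (11) gives $|\langle\psi,\hat y_k\rangle|\le\delta\|\psi\|/2$. Thus $\|\hat y_k-\gamma_s\|\ge1/3-\delta/2>1/10$. $\square$

*Proof of Theorem 5.2.* Lemma A.2 gives (i)–(iii), and the dimension required by Lemma B.1 is polynomial in the parameters. Suppose that (11) holds and that an admissible clock has $t_Q\le T-2$. Lemma B.2 gives $\|\hat y_{Q+1}-\gamma_T\|>1/10$. Since $\varrho$ is the identity on the ball of radius $1/10$ around $\gamma_T$, the point $y_{Q+1}$ also lies outside that ball. By Lemma A.2, the gradient at the output has norm at least $\theta/2$. $\square$
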